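# Query Thresholds for Maximizing Shareable Submodular Costs under Restricted Coalition Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much cost can be shared among a group of agents when only the coalitions in a downward-closed set system can deviate. Costs are monotone, submodular and given by a value oracle. For every such system we identify a combinatorial parameter that governs the approximability of this problem with quasi-polynomially many queries and unrestricted computation. For arbitrary non-negative linear objectives, the parameter equals the best fraction of the optimum that can be guaranteed, up to an arbitrarily small additive error. The algorithm is deterministic, and the lower bound holds for randomized algorithms tailored to the given system. For the total of the cost shares, the same parameter determines the best constant approximation ratio up to an additive 1, and it decides whether an approximation scheme exists. We also show that the query complexity of exact optimization is the number of maximal coalitions, up to polynomial factors. For deletion-closed classes of matroids we obtain a sharp threshold between polynomial time and exponentially many queries.

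## 1 Introduction

The question behind this paper is: How much can be charged to a set of agents if only some coalitions are able to walk away? Zou, Lin, Uetz and Walter [1] studied the case where every coalition except the grand coalition has an outside option. They call the resulting polyhedron the *almost core*, and they show that one can optimize over it in polynomial time when costs are submodular. They close by proposing a general model, in which the coalitions with an outside option form an arbitrary downward-closed set system. Size limits, budgets, quotas and pairwise conflicts all give such systems. We ask for which of them submodularity still helps, and by how much.

Our main contribution is an answer for all downward-closed systems at once, for monotone submodular costs in the value oracle model. It turns out that there is a single obstacle to approximation. It is a random admissible coalition that meets every fixed group of agents in a predictable proportion. Such a coalition can be made cheap without any query noticing. We define a parameter $\gamma$ that measures how much this can hurt, and we prove the following for algorithms with quasi-polynomially many queries (Theorem 2 and Corollary 1).

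* For arbitrary non-negative linear objectives, every constant fraction of the optimum below $\gamma$ can be guaranteed, and no constant fraction above $\gamma$.
* For the total of the cost shares, the best constant approximation ratio lies between $1/\gamma-1$ and $1/\gamma$. A constant ratio is possible if and only if $\gamma>0$, and an approximation scheme exists if and only if $\gamma=1$.

The lower bounds hold on the given system itself and need no symmetry or closure assumption. In particular, maximizing the total is essentially as hard as general linear optimization. These general results bound the number of queries, not the running time.

We complement them in three ways. The query complexity of exact optimization is the number of maximal admissible coalitions, up to polynomial factors. For deletion-closed classes of matroids, the threshold is determined by the strength of the members of large rank, and there the algorithm runs in polynomial time. For hereditary classes of perfect conflict graphs, it is determined by the disjoint unions of cliques in the class. We also observe that classical tools give the combinatorial algorithm for the almost core that was asked for in [1].

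Section 2 fixes the model, and Section 3 discusses earlier work. Section 4 treats exact optimization. Section 5 contains the main theorem and its proof. Section 6 evaluates the threshold for matroids and conflict graphs, and Section 7 lists open problems.

## 2 The Almost Core for Restricted Coalitions

Let $N=\{1,\dots,n\}$ be the set of agents, where $n\ge2$. A *cost function* is a monotone submodular function $c:2^N\to\mathbb R_{\ge0}$ with $c(\emptyset)=0$. A *coalition system* is a family $\mathcal F\subseteq2^N$ that contains all singletons and is closed under taking subsets. We write $x(S)=\sum_{i\in S}x_i$, and $x|_S$ for the vector that equals $x$ on $S$ and is zero elsewhere.

An allocation $x\in\mathbb R^n$ is *stable* if $x(S)\le c(S)$ for all $S\in\mathcal F$. Replacing the negative entries of a stable allocation by zeros keeps it stable, because $\mathcal F$ is downward closed and $c$ is monotone. So subsidies do not help, and we may assume that all algorithms return non-negative vectors. Let
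$$AC_{\mathcal F}(c):=\{x\in\mathbb R^n_{\ge0}: x(S)\le c(S)\ \ \forall S\in\mathcal F\}.$$
For $u\in\mathbb R^n_{\ge0}$ we consider the linear program
$$\max\{u\cdot x: x\in AC_{\mathcal F}(c)\}.\tag{1}$$
In the *weighted problem*, $u$ is part of the input. In the *total cost problem*, $u=\mathbf 1$. The almost core problem of [1] is the total cost problem for $\mathcal F=2^N\setminus\{N\}$.

An algorithm knows $\mathcal F$ and $u$, and it learns about $c$ by querying values $c(S)$. It may query any $S\subseteq N$, admissible or not. It has *guarantee* $\beta\in[0,1]$ if, for every cost function, it returns with probability at least $2/3$ a stable allocation whose value is at least $\beta$ times the optimum. Its approximation ratio is then $1/\beta$. Queries are counted in the worst case. Computation between queries is unrestricted unless we speak of running time.

We use two classical facts, see [2, 3].

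**Fact 1.** A submodular function can be minimized by a combinatorial algorithm with $\mathrm{poly}(n)$ queries and arithmetic operations.

**Fact 2.** For a cost function $c$ and $x\ge0$, the function
$$c^x(H):=\min_{T\subseteq H}\ \big(c(T)+x(H\setminus T)\big)$$
is a cost function, and $c^x(H)\le\min\{c(H),x(H)\}$. For any cost function $g$ and any order of the agents, the *greedy vector* $y$ of marginal costs is non-negative and satisfies $y(S)\le g(S)$ for all $S\subseteq N$, with equality for the initial segments of the order.

## 3 Related Models and Techniques

Restricted cooperation goes back to Myerson [4] and Faigle [5]. Chalkiadakis, Greco and Markakis [6] study the complexity of core-related problems when coalitions must be connected in an interaction graph. Bounds on the cost of stability are collected in [7]. Balkanski, Syed and Vassilvitskii [8] ask what can be learned about the core from sampled costs. The downward-closed model (1) is proposed in [1], where the algorithmic results concern $\mathcal F=2^N\setminus\{N\}$.

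Oracle lower bounds for constrained submodular minimization are known for many specific constraints. Examples are cardinality bounds and load balancing [9], and covering and connectivity constraints [10, 11]. Goemans, Harvey, Iwata and Mirrokni [12] approximate a cost function everywhere within a factor $O(\sqrt n\log n)$ with polynomially many queries. This gives the same ratio for (1) on every system, but it does not distinguish between systems.

The closest general results are the symmetry gap theorems of Vondrák [13] and of Ene, Vondrák and Wu [14]. They turn a symmetric instance into hard instances on an enlarged ground set. Here the system is fixed and arbitrary, and both the algorithm and the hard instances have to work with it as it is.

Several ingredients of our proofs are borrowed. Hiding a cheap random set is the technique of [9, 12], which we extend to a chain of sets with different inclusion probabilities. Lemma 1 uses the multiplicative weights argument with a relative entropy potential, as in [15]. The elimination of candidates in Algorithm 1 is in the spirit of the halving algorithm [16] and the container method [17]. Passing from approximate separation to approximate optimization is standard, see e.g. [18].

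## 4 Complexity of Exact Optimization

We begin with exact solutions, where the answer is simple.

**Theorem 1.** *Let $\mathcal F$ be a coalition system with $m$ maximal members. Given their list, problem (1) for rational data can be solved in time $m$ times a polynomial in $n$ and the encoding lengths of $u$ and of the largest encoded cost value. Conversely, every algorithm with guarantee 1 for the total cost problem makes at least $m/3$ queries, even for integer costs with $O(n)$ bits.*

*Proof.* To separate a point $x\ge0$, minimize $c(S)-x(S)$ over the subsets of each maximal coalition. The first claim follows from the equivalence of optimization and separation [19].

For the second claim, let $g(S)$ be the number of subsets of $S$ that are not in $\mathcal F$. Put $c_0(S):=2^n|S|-g(S)$. For a maximal coalition $I$, let $c_I$ arise from $c_0$ by lowering the value at $I$ by one.

For distinct $a,b\notin S$, the quantity
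$$c_0(S+a)+c_0(S+b)-c_0(S+a+b)-c_0(S)$$
counts the inadmissible subsets of $S+a+b$ that contain $a$ and $b$. So it is non-negative. It is at least one if $I\in\{S+a,S+b\}$, since then $S+a+b\notin\mathcal F$. Hence $c_0$ and all $c_I$ are submodular. They are monotone, as their marginal values are at least $2^n-2^{n-1}-1$.

The unique optimum for $c_0$ is $2^n\cdot\mathbf 1$, and it is not stable for $c_I$. So the algorithm returns it with probability at least $2/3$ on $c_0$, and at most $1/3$ on $c_I$. The run on $c_0$ must therefore query $I$ with probability at least $1/3$. Summing over $I$ proves the claim. ∎

The almost core has $m=n$, which recovers its tractability from [1]. That paper asks whether the ellipsoid method can be avoided for the total cost problem. This follows from the Dilworth truncation and Newton's method, used just as for the strength of a network [20]. We include the argument but claim no novelty for the method.

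**Proposition 1.** *For $\mathcal F=2^N\setminus\{N\}$, the optimum of the total cost problem is the minimum of*
$$t(\mathcal P):=\frac1{|\mathcal P|-1}\sum_{B\in\mathcal P}c(N\setminus B)$$
*over all partitions $\mathcal P$ of $N$ into at least two blocks. An optimal allocation can be found with $O(n^2)$ submodular function minimizations.*

*Proof.* Adding the constraints for the sets $N\setminus B$ shows that each $t(\mathcal P)$ is an upper bound.

The function $f_t(B):=c(N\setminus B)-t$ is submodular. A vector $x$ with $x(N)=t$ is stable if and only if $y=-x$ satisfies $y(B)\le f_t(B)$ for all $B\ne\emptyset$. By the Dilworth truncation theorem [3, Ch. 48], the maximum of $y(N)$ under these constraints equals the minimum of $\sum_{B\in\mathcal Q}f_t(B)$ over all partitions $\mathcal Q$ of $N$. Optimal $y$ and $\mathcal Q$ are found with $n$ submodular function minimizations.

Start with $t=t(\mathcal P)$ for any $\mathcal P$. If the minimum equals $f_t(N)=-t$, then $-y$ is stable with total $t$, and hence optimal. Otherwise $|\mathcal Q|\ge2$ and $t(\mathcal Q)<t$, and we repeat with $t(\mathcal Q)$.

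Suppose that the next round does not stop either, and that it finds $\mathcal Q'$. Then $\mathcal Q'$ is strictly better than $\mathcal Q$ for the new value of $t$, and no better for the old one. Subtracting gives $|\mathcal Q'|<|\mathcal Q|$. So there are at most $n$ rounds. ∎

## 5 The Approximation Threshold

Many natural systems have exponentially many maximal coalitions, so we turn to approximation.

### 5.1 Preliminaries

For weights $w\in\mathbb R^n_{\ge0}$ and $H\subseteq N$, let
$$r_w(H):=\max\{w(S):S\subseteq H,\ S\in\mathcal F\}.$$
For $z\in[0,1]^n$ and $p\in(0,1]$, let $H_p:=\{i:z_i\ge p\}$ be the level set of $z$. Define
$$\hat r_w(z):=\int_0^1r_w(H_p)\,dp,\qquad\text{and note that}\qquad w\cdot z=\int_0^1w(H_p)\,dp.$$

A *sample* is a pair $(w,F)$, where $w\ge0$ and $F$ is a random member of $\mathcal F$ that always satisfies $w(F)\le1$. Its *marginals* are $z_i:=\Pr[i\in F]$. The sample is *$(\eta,\delta)$-representative* if
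$$\Pr\big[\,|x(F)-x\cdot z|>\eta\,\big]\le\delta\qquad\text{for every fixed }x\text{ with }0\le x\le w.$$
For an integer $s\ge1$, we abbreviate $(1/s,2^{-s})$-representative to *$s$-representative*. Our parameter is
$$\gamma_s(\mathcal F):=\inf\Big\{\frac{\hat r_w(z)}{w\cdot z}:\ (w,F)\text{ is an $s$-representative sample with }w\cdot z\ge\tfrac12\Big\}.$$
It depends on $\mathcal F$ alone and is non-decreasing in $s$. It lies in $[1/n,1]$, since $w(H)/n\le r_w(H)\le w(H)$.

As an example, let $n$ be even and let $\mathcal F$ consist of the coalitions of size at most $n/2$. Take $w_i=2/n$, and let $F$ be a uniformly random half of the agents. This sample is $s$-representative when $n$ is large compared to $s^3$. Its only non-empty level set is $N$, and its ratio is $1/2$.

Finally, for $\gamma\in[0,1]$ let
$$\varphi(\gamma):=\min\Big\{\frac{\gamma}{1-\gamma},\ 1-\frac{(1-\gamma)^2}{8}\Big\},$$
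where $\varphi(1)=1$. This function is continuous and non-decreasing.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every coalition system $\mathcal F$, all integers $s,q\ge1$ and all $\varepsilon\in(0,1/2]$.*

*(a) The weighted problem has a deterministic algorithm with guarantee $(1-\varepsilon)\gamma_s(\mathcal F)$ that makes $n^{O(s^3)}/\varepsilon^2$ queries.*

*If moreover $s\ge C\varepsilon^{-3}\ln^2(n/\varepsilon)\ln(2q)$, then:*

*(b) No algorithm for the weighted problem with $q$ queries has a guarantee above $\gamma_s(\mathcal F)+\varepsilon$.*

*(c) No algorithm for the total cost problem with $q$ queries has a guarantee above $\varphi(\gamma_s(\mathcal F))+\varepsilon$.*

The bounds meet when $q$ is *quasi-polynomial*, that is, at most $\exp((\ln n)^{O(1)})$. For a class $\mathcal C$ of coalition systems, let $\mathcal C_n$ be its members with $n$ agents, and put
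$$\gamma(\mathcal C):=\sup_{k\ge1}\ \liminf_{n\to\infty}\ \inf_{\mathcal F\in\mathcal C_n}\gamma_{\lceil\ln^kn\rceil}(\mathcal F).$$
An empty infimum counts as 1.

**Corollary 1.** *Consider the supremum of the constant guarantees that can be achieved on $\mathcal C$ with quasi-polynomially many queries. For the weighted problem it equals $\gamma(\mathcal C)$. For the total cost problem it lies between $\gamma(\mathcal C)$ and $\varphi(\gamma(\mathcal C))$. In both cases it is positive if and only if $\gamma(\mathcal C)>0$, and it equals 1 if and only if $\gamma(\mathcal C)=1$.*

*Proof.* Let $\beta<\gamma(\mathcal C)$. For suitable constants $k$ and $\varepsilon$, part (a) with $s=\lceil\ln^kn\rceil$ gives guarantee $\beta$ for all large $n$. For small $n$ we query all sets.

Conversely, let $q$ be quasi-polynomial and fix $\varepsilon$. For some $k$, the choice $s=\lceil\ln^kn\rceil$ meets the condition for (b) and (c) for all large $n$. So the guarantee is at most $\gamma(\mathcal C)+\varepsilon$, respectively $\varphi(\gamma(\mathcal C))+\varepsilon$. The last claim holds because $\varphi(0)=0$, and $\varphi(\gamma)<1$ for $\gamma<1$. ∎

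Since $1/\varphi(\gamma)\ge1/\gamma-1$, the best approximation ratios for the two problems differ by at most 1.

### 5.2 The Algorithm

We first show that every family of coalitions of similar weight has a large representative subfamily. Put $K:=(n+1)^{45s^3}$.

**Lemma 1.** *Let $w\ge0$, and let $\mathcal U\subseteq\mathcal F$ be non-empty with $w(S)\le1$ for all $S\in\mathcal U$. Then there is $\mathcal U'\subseteq\mathcal U$ with $|\mathcal U'|\ge|\mathcal U|/K$ such that $w$ and a uniformly random member of $\mathcal U'$ form an $s$-representative sample.*

*Proof.* For $S\in\mathcal U$, define a probability vector $\mu_S$ on $N\cup\{0\}$ that equals $w|_S$ on $N$ and has mass $1-w(S)$ at $0$. Let $\theta:=1/(4s)$. We maintain a family $\mathcal U'$ and a probability vector $\nu$ on $N\cup\{0\}$. Initially $\mathcal U'=\mathcal U$ and $\nu$ is uniform.

Suppose that some $f\in[-1,1]^{N\cup\{0\}}$ satisfies $f\cdot(\mu_S-\nu)>\theta$ for more than a $2^{-s-1}$ fraction of the sets $S\in\mathcal U'$. Then we keep only these sets, and we replace $\nu$ by the probability vector $\nu'$ with $\nu'_i$ proportional to $\nu_ie^{\theta f_i}$. We repeat this as long as possible.

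Let $D(\mu\|\nu)=\sum_i\mu_i\ln(\mu_i/\nu_i)$ denote relative entropy. Hoeffding's lemma [21] gives $\ln\sum_i\nu_ie^{\theta f_i}\le\theta f\cdot\nu+\theta^2/2$. So every set $S$ that is kept satisfies
$$D(\mu_S\|\nu)-D(\mu_S\|\nu')=\theta f\cdot\mu_S-\ln\sum_i\nu_ie^{\theta f_i}\ \ge\ \theta^2/2.$$
The relative entropy is non-negative and initially at most $\ln(n+1)$. As $\mathcal U'$ never becomes empty, there are at most $32s^2\ln(n+1)$ steps. Each keeps at least a $2^{-2s}$ fraction of the sets, so at the end $|\mathcal U'|\ge|\mathcal U|/K$.

Now let $F$ be uniform on the final family, and let $0\le x\le w$. Choose $f\in[0,1]^{N\cup\{0\}}$ with $f_0=0$ and $f_iw_i=x_i$, so that $f\cdot\mu_F=x(F)$. The stopping rule for $f$ and $-f$ gives $|x(F)-f\cdot\nu|\le\theta$, except with probability at most $2^{-s}$. Both $x(F)$ and $f\cdot\nu$ lie in $[0,1]$, so taking expectations gives $|x\cdot z-f\cdot\nu|\le\theta+2^{-s}$. The claim follows from $2\theta+2^{-s}\le1/s$. ∎

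Write $\gamma:=\gamma_s(\mathcal F)$. Algorithm 1 tests a proposed allocation $x$. It keeps a list of the coalitions whose constraint is still in doubt. In each iteration, one greedy vector either exposes a violated constraint or clears a part of the list.

> **Algorithm 1: Approximate separation over $AC_{\mathcal F}(c)$**
>
> **Input:** $x\ge0$. **Output:** a coalition $S\in\mathcal F$ with $x(S)>c(S)$, or "accept".
>
> 1. Initialize $\mathcal U:=\{S\in\mathcal F:x(S)>0\}$.
> 2. If $\mathcal U=\emptyset$, accept.
> 3. Choose $\lambda>0$ such that at least $|\mathcal U|/n^2$ sets $S\in\mathcal U$ satisfy $\lambda/2\le x(S)\le\lambda$.
> 4. Apply Lemma 1 to these sets with $w=x/\lambda$. Let $\mathcal U'$ be the result and $z$ its marginals.
> 5. Compute the greedy vector $y$ of $c^x$ for an order of non-increasing $z_i$.
> 6. If $y(H_p)<r_x(H_p)$ for some level set $H_p$ of $z$, return a violated coalition.
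> 7. Delete from $\mathcal U$ all $S$ with $y(S)\ge(1-\varepsilon)\gamma\,x(S)$, and go to line 2.

**Lemma 2.** *Algorithm 1 is well defined and makes $\mathrm{poly}(n)K/\varepsilon$ queries. If it accepts, then $(1-\varepsilon)\gamma x$ is stable.*

*Proof.* Each value $x(S)$ lies in $[x_i,nx_i]$, where $i$ has the largest share in $S$. So $n^2$ intervals of the form $[\lambda/2,\lambda]$ cover all these values, and line 3 can be carried out.

Consider line 6. The set $H_p$ is an initial segment of the order, so $y(H_p)=c^x(H_p)$. If the condition holds, there are $S,T\subseteq H_p$ with $S\in\mathcal F$ and $c(T)+x(H_p\setminus T)<x(S)$. Then
$$x(S\cap T)>c(T)\ge c(S\cap T),$$
and we return $S\cap T\in\mathcal F$.

Every deleted set satisfies $(1-\varepsilon)\gamma x(S)\le y(S)\le c(S)$. This proves the claim about acceptance.

It remains to count iterations. Let $F$ be uniform on $\mathcal U'$. The sample $(x/\lambda,F)$ is $s$-representative and has expected weight at least $1/2$. So if line 7 is reached, then
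$$y\cdot z=\int_0^1y(H_p)\,dp\ \ge\ \hat r_x(z)\ \ge\ \gamma\,x\cdot z.$$
Hence the random variable $y(F)-(1-\varepsilon)\gamma x(F)$ has expectation at least $\varepsilon\gamma\,x\cdot z\ge\varepsilon\lambda/(2n)$. It never exceeds $\lambda$, because $y\le x$. So it is positive with probability at least $\varepsilon/(2n)$.

Each iteration therefore deletes at least an $\varepsilon/(2n^3K)$ fraction of $\mathcal U$. Since $|\mathcal U|\le2^n$, there are $O(n^4K/\varepsilon)$ iterations. Each needs $n$ submodular function minimizations. ∎

*Proof of Theorem 2(a).* Fix $x_i=0$ for all agents with $c(\{i\})=0$, and work in the remaining $d\le n$ coordinates. We may assume that the optimum is positive. Let $Q$ be the box given by $0\le x_i\le c(\{i\})$, and let $P:=AC_{\mathcal F}(c)$. Monotonicity gives $\frac1nQ\subseteq P\subseteq Q$.

We maintain a convex body, initially $Q$, and run Algorithm 1 on its centroid $x$. If a coalition $S$ is returned, we keep the points $x'$ with $x'(S)\le x(S)$. This removes no point of $P$. If $x$ is accepted, we keep the points with $u\cdot x'\ge u\cdot x$. By Grünbaum's theorem [22], a halfspace bounded by a hyperplane through the centroid contains at most a $1-1/e$ fraction of the volume.

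Let $x^\star$ be optimal. The set $(1-\varepsilon)x^\star+\varepsilon P$ is contained in $P$ and has volume at least $(\varepsilon/n)^d\operatorname{vol}(Q)$. So one of its points is removed within $O(n\ln(n/\varepsilon))$ rounds. In that round $x$ was accepted, and $u\cdot x\ge(1-\varepsilon)u\cdot x^\star$.

We return $(1-\varepsilon)\gamma x$ for the best accepted $x$. By Lemma 2 this is stable, and the guarantee is $(1-\varepsilon)^2\gamma$. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### 5.3 The Lower Bounds

We now turn any representative sample into a hard instance on the same system. The next lemma says that an algorithm with few queries must produce an allocation that charges the random coalition little more than $\hat r_w$ on average.

**Lemma 3.** *Let $(w,F)$ be an $(\eta,\delta)$-representative sample with marginals $z$. Let $\bar z\in[0,1]^n$ satisfy $\bar z\ge z$ and take $\ell$ distinct values. Suppose that an algorithm with $q$ queries has guarantee $\beta$ for the objective $u$, and that $(q\ell+1)\delta<1/3$. Then there is a vector $x$ with*
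$$0\le x\le w,\qquad u\cdot x\ge\beta\,u\cdot w,\qquad z\cdot x\le\hat r_w(\bar z)+(\ell+1)\eta.$$

*Proof.* Let $p_1>\dots>p_\ell$ be the values of $\bar z$, and let $D_t:=\{i:\bar z_i=p_t\}$. For $0\le j\le\ell$ put
$$X_j:=D_1\cup\dots\cup D_j,\qquad\rho_j:=r_w(X_j),\qquad\theta_j:=\sum_{t=1}^j\big(p_t(\rho_t-\rho_{t-1})+\eta\big).$$
The numbers $\theta_j$ are non-decreasing, and summation by parts gives $\theta_\ell=\hat r_w(\bar z)+\ell\eta$.

For $G\subseteq N$ and $j\le k$, let $X_{jk}:=(X_j\setminus G)\cup(X_k\cap G)$. Define
$$c_G(S):=\min_{0\le j\le k\le\ell}\ \big(\rho_j+\theta_k-\theta_j+w(S\setminus X_{jk})\big).\tag{2}$$

*Each $c_G$ is a cost function.* It is non-negative and monotone, and $c_G(\emptyset)=0$. Let $(j,k)$ and $(j',k')$ attain the minimum for $S$ and $S'$, and write $X=X_{jk}$ and $X'=X_{j'k'}$. The componentwise minimum and maximum of the two index pairs are again allowed in (2), and they give the sets $X\cap X'$ and $X\cup X'$. Passing to these two pairs leaves the sum of the terms $\rho_j+\theta_k-\theta_j$ unchanged. Checking agent by agent, we also have
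$$w(S\setminus X)+w(S'\setminus X')\ge w\big((S\cap S')\setminus(X\cap X')\big)+w\big((S\cup S')\setminus(X\cup X')\big).$$
Hence $c_G(S)+c_G(S')\ge c_G(S\cap S')+c_G(S\cup S')$.

*The functions $c_\emptyset$ and $c_F$.* For $G=\emptyset$ the minimum in (2) is attained with $j=k$, so
$$c_\emptyset(S)=\min_jv_j,\qquad\text{where }v_j:=\rho_j+w(S\setminus X_j).$$
Every $S\in\mathcal F$ has $w(S\cap X_j)\le\rho_j$, so $w$ is stable for $c_\emptyset$. Taking $j=0$ shows that every stable allocation for $c_\emptyset$ is at most $w$. Taking $(j,k)=(0,\ell)$ in (2) shows that $c_F(F)\le\theta_\ell$.

*A fixed query rarely distinguishes them.* Fix $S\subseteq N$. Apply the definition of a representative sample to the vectors $w|_{S\cap D_t}$. With probability at least $1-\ell\delta$ we get
$$w(S\cap D_t\cap F)\le p_t\,w(S\cap D_t)+\eta\qquad\text{for all }t.$$
In that case the term for $(j,k)$ in the definition of $c_F(S)$ satisfies
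$$v_j+\sum_{t=j+1}^k\Big(p_t(\rho_t-\rho_{t-1})+\eta-w(S\cap D_t\cap F)\Big)\ \ge\ v_j+\sum_{t=j+1}^kp_t(v_t-v_{t-1}).$$
Since $1\ge p_{j+1}\ge\dots\ge p_k\ge0$, the right-hand side is a convex combination of $v_j,\dots,v_k$. So it is at least $c_\emptyset(S)$. The terms with $j=k$ give the reverse inequality, and therefore $c_F(S)=c_\emptyset(S)$.

*Conclusion.* Run the algorithm on $c_\emptyset$ and on $c_F$ with the same random bits, chosen independently of $F$. Let $x$ be the output on $c_\emptyset$. Neither $x$ nor the queries of that run depend on $F$. Consider the following bad events.

* One of the two runs misses its guarantee. This has probability at most $2/3$.
* The two runs differ. This has probability at most $q\ell\delta$.
* We have $0\le x\le w$ but $x(F)<z\cdot x-\eta$. This has probability at most $\delta$.

Some outcome avoids all three. For this outcome $0\le x\le w$ and $u\cdot x\ge\beta u\cdot w$. Moreover $x$ is stable for $c_F$, and $F\in\mathcal F$. So $z\cdot x-\eta\le x(F)\le c_F(F)\le\theta_\ell$. ∎

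*Proof of Theorem 2(b) and (c).* We prove both bounds with error $O(\varepsilon)$, where the hidden constants are absolute. Rescaling $\varepsilon$ then only changes $C$. Put $\Lambda:=\ln(n/\varepsilon)$, and let $\beta$ be the guarantee of an algorithm with $q$ queries.

Fix an $s$-representative sample $(w,F)$ with marginals $z$ and level sets $H_p$, such that $W:=w\cdot z\ge1/2$. Put $R:=\hat r_w(z)$ and $g:=R/W$, and note that $R\le W\le1$. We may set $w_i=0$ whenever $z_i=0$, so that $w\le\mathbf 1$. It suffices to bound $\beta$ in terms of $g$ and then take the infimum over all samples.

*Step 1: rounding the marginals.* Let $\bar z_i$ be the smallest number of the form $(1+\varepsilon)^{-j}$, with integer $j\ge0$, that is at least $\max\{z_i,\varepsilon/n\}$. Then $\bar z$ takes $\ell=O(\Lambda/\varepsilon)$ values, and $\bar z_i-z_i\le\varepsilon z_i+2\varepsilon/n$. For $H\subseteq H'$ we have $r_w(H')\le r_w(H)+w(H'\setminus H)$. Integrating over the levels gives
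$$\hat r_w(\bar z)\le\hat r_w(z)+w\cdot(\bar z-z)\le\hat r_w(z)+3\varepsilon.$$
For large $C$ we have $(\ell+1)/s\le\varepsilon$ and $(q\ell+1)2^{-s}<1/3$. So for every objective $u$ that the algorithm handles, Lemma 3 gives a vector $x$ with
$$0\le x\le w,\qquad u\cdot x\ge\beta\,u\cdot w,\qquad z\cdot x\le\hat r_w(z)+4\varepsilon.\tag{3}$$
This step did not use $W\ge1/2$.

For the weighted problem take $u=z$. Then $\beta W\le R+4\varepsilon$, so $\beta\le g+8\varepsilon$. This proves (b). From now on only $u=\mathbf 1$ is available.

*Step 2: heavy agents.* Put $\xi:=\varepsilon/\Lambda$ and $\tau:=\xi^2/\ln(10q)$. For large $C$ we have $1/s\le\min\{\xi,\varepsilon\tau\}$ and $2^{-s}<\varepsilon/n$. Let
$$A:=\{i:w_i>\tau,\ z_i\ge\varepsilon/n\}.$$
For $i\in A$, the event $i\in F$ has probability more than $2^{-s}$. Applying the definition of a representative sample to $w|_{\{i\}}$ therefore gives $w_i(1-z_i)\le1/s$. Hence $z_i\ge1-\varepsilon$.

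It follows that $R\ge(1-\varepsilon)r_w(A)$, and that $r_w(A)\ge\mathbb E[w(F\cap A)]\ge(1-\varepsilon)w(A)$. Thus
$$w(A)\le R+O(\varepsilon).\tag{4}$$

*Step 3: light agents.* Fix $p\in[\varepsilon/n,1]$, and let $L:=H_p\setminus A$. All agents in $L$ have weight at most $\tau$. Obtain $F'$ from $F\cap L$ by keeping each agent $i$ independently with probability $p/z_i$. Then $F'\in\mathcal F$, and its marginals are $p$ on $L$ and $0$ elsewhere.

We claim that $(w|_L,F')$ is $(2\xi,\delta')$-representative for $\delta':=2^{-s}+1/(50q^2)$. Let $0\le x\le w|_L$. Put $x'_i:=x_ip/z_i$ on $L$ and $x'_i:=0$ elsewhere, so that $x'\le w$. Then $x'(F)$ is within $\xi$ of $p\,x(L)$, except with probability at most $2^{-s}$.

Given $F$, the value $x(F')$ is a sum of independent terms with total mean $x'(F)$. The squared lengths of their ranges add up to at most $\tau w(F)\le\tau$. By Hoeffding's inequality [21], $x(F')$ is within $\xi$ of $x'(F)$, except with probability at most $2e^{-2\xi^2/\tau}=1/(50q^2)$. This proves the claim.

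For large $C$ we have $(2q+1)\delta'<1/3$. So Lemma 3 applies to this sample with its own marginals, $\ell\le2$ and $u=\mathbf 1$. It gives $p\beta\,w(L)\le p\,r_w(L)+6\xi$. Consequently,
$$\beta\,w(H_p)\le\beta\,w(A)+r_w(H_p)+e(p)\qquad\text{for all }p\in(0,1],\tag{5}$$
where $e(p):=6\xi/p$ for $p\ge\varepsilon/n$, and $e(p):=n$ otherwise. Note that $\int_0^1e(p)\,dp=7\varepsilon$.

Integrating (5) and using (4) gives $\beta W\le\beta R+R+O(\varepsilon)$. For $g\le1/2$ this yields
$$\beta\le\frac{g}{1-g}+O(\varepsilon).$$
For $g>1/2$ this bound is trivial.

*Step 4: guarantees close to 1.* Let $\Delta(p):=w(H_p)-r_w(H_p)\ge0$, so that $\int_0^1\Delta(p)\,dp=W-R$. We may assume $g<1$, and we put $a:=(1-g)/2$. By (5) we have $\Delta(p)\le(1-\beta)w(H_p)+w(A)+e(p)$. With (4) this gives
$$\int_0^a\Delta(p)\,dp\le(1-\beta)W+aW+O(\varepsilon).\tag{6}$$

For the levels above $a$, put $w':=w|_{H_a}$. The sample $(w',F\cap H_a)$ is $s$-representative, and its marginals $z':=z|_{H_a}$ have the level sets $H_{\max\{p,a\}}$. Let $x$ be the vector that (3) gives for this sample and $u=\mathbf 1$. Since $x\le w'$ and $z'\le\mathbf 1$,
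$$(1-\beta)\,w(H_a)\ \ge\ \mathbf 1\cdot(w'-x)\ \ge\ z'\cdot(w'-x)\ \ge\ \int_a^1\Delta(p)\,dp-4\varepsilon.\tag{7}$$

Now $w(H_a)\le W/a$. Adding the bounds from (6) and (7) and dividing by $W$, we get
$$2a=1-g\le\frac{2(1-\beta)}{a}+a+O(\varepsilon).$$
Hence $\beta\le1-a^2/2+O(\varepsilon)=1-(1-g)^2/8+O(\varepsilon)$. Together with Step 3 this gives $\beta\le\varphi(g)+O(\varepsilon)$, which proves (c). ∎

## 6 Matroids and Conflict Graphs

We now determine the threshold for two families of systems. In both, the weighted problem and the total cost problem have the same threshold.

### 6.1 Matroids

Let $\mathcal F$ consist of the independent sets of a loopless matroid with rank function $\operatorname{rk}$, given by an independence oracle. Its *strength* is the largest $d$ such that
$$|N\setminus Y|\ge d\,(\operatorname{rk}(N)-\operatorname{rk}(Y))\qquad\text{for all }Y\subseteq N.$$
For a class $\mathcal M$ of loopless matroids, let $d^\star\in[1,\infty]$ be the supremum of all $d$ such that $\mathcal M$ has members of arbitrarily large rank and strength at least $d$. If the ranks in $\mathcal M$ are bounded, put $d^\star:=1$.

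**Theorem 3.** *Let $\mathcal M$ be closed under deletion, and let $\beta\in(0,1]$ be fixed. If $\beta<1/d^\star$, then the weighted problem on $\mathcal M$ with rational data has a deterministic polynomial-time algorithm with guarantee $\beta$. If $\beta>1/d^\star$, then guarantee $\beta$ requires $2^{\Omega(n)}$ queries on arbitrarily large members of $\mathcal M$, even for the total cost problem.*

*Proof.* Let $\beta<1/d^\star$, and fix a rational $\alpha$ with $d^\star<\alpha\le1/\beta$. Given $M\in\mathcal M$, compute a set $X$ that maximizes $|X|-\alpha\operatorname{rk}(X)$.

Comparing $X$ with its subsets shows that $X$ is empty or the restriction to $X$ has strength at least $\alpha$. So $\operatorname{rk}(X)$ is bounded by a constant that depends only on $\mathcal M$ and $\alpha$. Hence
$$\mathcal F':=\{S\subseteq N:S\cap X\text{ is independent}\}$$
has polynomially many maximal members, and they can be listed. We solve (1) exactly for $\mathcal F'$ by Theorem 1. The solution is stable for $\mathcal F$, since $\mathcal F\subseteq\mathcal F'$.

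Comparing $X$ with its supersets shows that $|Z|\le\alpha(\operatorname{rk}(X\cup Z)-\operatorname{rk}(X))$ for all $Z\subseteq N\setminus X$. So the vector with all entries $1/\alpha$ lies in the matroid polytope of $M/X$. Thus $M/X$ has a random independent set $J$ with all marginals $1/\alpha$.

Let $x\in AC_{\mathcal F}(c)$ and $S\in\mathcal F'$. The set $S\cap(X\cup J)$ is independent in $M$, so
$$x(S)/\alpha\le\mathbb E\big[x(S\cap(X\cup J))\big]\le c(S).$$
Therefore $x/\alpha$ is stable for $\mathcal F'$, and the algorithm has guarantee $1/\alpha\ge\beta$.

Now let $\beta>1/d^\star$. Fix $d$ with $1/\beta<d<d^\star$, and put $k:=\lceil d\rceil$. Take $M\in\mathcal M$ with strength at least $d$ and large rank $r$. Let $H$ be a largest union of $k$ independent sets. The matroid union theorem [3] gives
$$|H|=\min_Y\big(|N\setminus Y|+k\operatorname{rk}(Y)\big),\qquad\text{so}\qquad dr\le|H|\le kr.$$
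We work with the restriction to $H$, which belongs to $\mathcal M$. The vector with all entries $1/k$ lies in its matroid polytope.

By Chekuri, Vondrák and Zenklusen [23], every point of a matroid polytope is the marginal vector of a random independent set $F$ for which all sums $f(F)$ with $f\in[0,1]^H$ obey the Chernoff bounds. As the means are at most $r$, this gives for $0<\eta\le1$
$$\Pr\big[\,|f(F)-\mathbb Ef(F)|>\eta r\,\big]\le\delta:=2e^{-\eta^2r/3}.$$
So with $w_i:=1/r$, the sample $(w,F)$ is $(\eta,\delta)$-representative.

Suppose that an algorithm with $q$ queries has guarantee $\beta$, and that $(q+1)\delta<1/3$. Lemma 3 with $\ell=1$ and $u=\mathbf 1$ gives $\beta d/k\le1/k+2\eta$. This is false for a small enough constant $\eta$, because $\beta d>1$. Hence $q\ge2^{\Omega(r)}=2^{\Omega(|H|)}$. ∎

For example, fix $\rho\in(0,1)$ and let the coalitions of at most $\lceil\rho n\rceil$ agents be admissible. Averaging over the largest coalitions shows that every stable $x$ has $x(N)\le c(N)/\rho$. So any greedy vector of $c$, which is an ordinary core allocation, has guarantee $\rho$ for the total cost problem. The uniform matroids of rank at least $\rho n$ have $d^\star=1/\rho$. On this class, no algorithm with subexponentially many queries achieves a better constant.

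### 6.2 Conflict Graphs

Now let the agents be the vertices of a graph, and let a coalition be admissible if it contains no edge. Write $mK_t$ for the disjoint union of $m$ cliques of size $t$.

**Corollary 2.** *Let $\mathcal G$ be a class of perfect graphs that is closed under induced subgraphs. Let $t\in\{1,2,\dots,\infty\}$ be the supremum of all $k$ such that $mK_k\in\mathcal G$ for every $m$, with $t:=1$ if there is no such $k$. Every constant guarantee below $1/t$ can be achieved for the weighted problem with $n^{O(\log^3n)}$ queries. Every constant guarantee above $1/t$ requires $2^{\Omega(n)}$ queries on arbitrarily large members of $\mathcal G$, even for the total cost problem.*

*Proof.* The admissible coalitions of $mK_k$ form a partition matroid of rank $m$ and strength $k$. Its restrictions correspond to induced subgraphs. So the lower bound follows from Theorem 3.

For the upper bound let $t$ be finite, and fix $m$ with $mK_{t+1}\notin\mathcal G$. Consider an $s$-representative sample on a graph in $\mathcal G$, with $w\cdot z\ge1/2$. Call $w_iz_i$ the *mass* of agent $i$, and let $N':=\{i:z_i>2^{-s}\}$. The agents outside $N'$ have total mass at most $n2^{-s}$.

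For $i\in N'$, the coalition $F$ contains $i$ with probability more than $2^{-s}$, and then it avoids all neighbors of $i$. As the sample is representative, these neighbors have total mass at most $1/s$.

Choose a maximal collection of disjoint, mutually non-adjacent cliques of size $t+1$ in $N'$. It has fewer than $m$ members. Delete from $N'$ all neighbors of their vertices, which includes the cliques themselves. The remaining set $N''$ contains no clique of size $t+1$. Since the graph is perfect, $N''$ is a union of $t$ admissible coalitions. Thus $r_w(H_p)\ge w(H_p\cap N'')/t$ for all $p$. Integrating gives
$$\gamma_s(\mathcal F)\ge\frac1t\Big(1-\frac{2m(t+1)}{s}-2n2^{-s}\Big).$$
Theorem 2(a) with $s=O(\log n)$ proves the claim. ∎

## 7 Conclusions

For monotone submodular costs, the coalition system determines how many queries cost sharing needs. Exact optimization is governed by the number of maximal coalitions, and approximation is governed by representative samples.

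Several questions remain open. First, we do not have an exact formula for the threshold of the total cost problem on general systems. It lies between $\gamma$ and $\varphi(\gamma)$, and the gap in our proof comes from the heavy agents in Step 2. Second, Theorem 2 is tight for quasi-polynomially many queries, and its lower bounds have an additive error. It would be interesting to characterize what polynomially many queries can achieve, and to cover guarantees that are polynomially small in $n$.

Third, Algorithm 1 works with an explicit list of coalitions. One may ask for which systems beyond matroids the threshold can be approached in polynomial or quasi-polynomial time. Finally, our hard instances exploit the value oracle. For explicitly given costs, such as coverage functions, better guarantees may be possible.

## References

1. R. Zou, B. Lin, M. Uetz, M. Walter. Algorithmic solutions for maximizing shareable costs. arXiv:2303.00052, 2023.
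2. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
3. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
4. R. B. Myerson. Graphs and cooperation in games. *Mathematics of Operations Research* 2, 1977.
5. U. Faigle. Cores of games with restricted cooperation. *Zeitschrift für Operations Research* 33, 1989.
6. G. Chalkiadakis, G. Greco, E. Markakis. Characteristic function games with restricted agent interactions: Core-stability and coalition structures. *Artificial Intelligence* 232, 2016.
7. Y. Bachrach, E. Elkind, E. Malizia, R. Meir, D. Pasechnik, J. S. Rosenschein, J. Rothe, M. Zuckerman. Bounds on the cost of stabilizing a cooperative game. *Journal of Artificial Intelligence Research* 63, 2018.
8. E. Balkanski, U. Syed, S. Vassilvitskii. Statistical cost sharing. arXiv:1703.03111, 2017.
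9. Z. Svitkina, L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing* 40, 2011.
10. G. Goel, C. Karande, P. Tripathi, L. Wang. Approximability of combinatorial problems with multi-agent submodular cost functions. *FOCS*, 2009.
11. S. Iwata, K. Nagano. Submodular function minimization under covering constraints. *FOCS*, 2009.
12. M. X. Goemans, N. J. A. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. *SODA*, 2009.
13. J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42, 2013.
14. A. Ene, J. Vondrák, Y. Wu. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. *SODA*, 2013.
15. M. Hardt, G. N. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
16. N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.
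17. D. J. Kleitman, K. J. Winston. On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 1982.
18. R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms* 20, 2002.
19. M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
20. W. H. Cunningham. Optimal attack and reinforcement of a network. *Journal of the ACM* 32, 1985.
21. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
22. B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics* 10, 1960.
23. C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
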